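\documentclass[aps,prd,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\del}{\partial}

\begin{document}

\title{A Linear Derivation of the Graded Toda Lattice Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The partition function of QCD in the $\epsilon$-regime with integer numbers of
fermionic and bosonic flavors is given by a determinant of Bessel functions.
Starting from this known expression, we give a short proof of the graded Toda
lattice equation of Splittorff and Verbaarschot, for arbitrary degeneracies of
the masses. The proof differentiates a linear interpolation problem with
respect to one of its nodes. Neither the Sylvester identity nor a determinant
for degenerate masses is needed. The same linear relation proves the two-flavor
equations conjectured by these authors, once the overall sign of the partition
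function is chosen so that a fermion and a boson of equal mass cancel. The
factorization of the quenched and partially quenched one-point and two-point
functions follows.
\end{abstract}

\maketitle

\section{Introduction}

Each quark flavor contributes one spectral determinant to the weight of a
partition function, in the numerator if the quark is a fermion and in the
denominator if it is a boson. A Toda lattice equation expresses a mass
derivative of the partition function through partition functions with more and
with fewer determinants. The subject of this paper is a short route to such
equations in the $\epsilon$-regime of QCD.

Interest in these equations comes from the problem of quenching. The replica
trick \cite{EA} sends the number of determinants to zero, a step which can fail
beyond perturbation theory \cite{VZ}. The supersymmetric method \cite{Efetov}
instead cancels fermions against bosons. After Kanzieper had obtained exact
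results from the replica limit of Painlev\'e equations \cite{Kanzieper},
Splittorff and Verbaarschot did so with the Toda lattice equation
\cite{SV1,SV2}. In \cite{SV} they explained this success. Their main theorem
says that the partition functions with both kinds of flavors obey a
\emph{graded} Toda lattice equation, in which the number of flavors of one mass
is raised and lowered. They also conjectured equations which shift two flavor
numbers, and verified them in a number of cases.

The proof in \cite{SV} starts from the Bessel determinant for the partition
function \cite{SV1,FS,FA}. The masses are first made degenerate, which produces
a matrix with rows of higher derivatives and a new prefactor. The Sylvester
identity is applied to this matrix, five cofactors are identified with smaller
determinants and their derivatives, and the prefactors are then restored.
Quadratic identities among minors are also the basis of the bilinear equations
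for $\tau$-functions in Miwa variables \cite{KMMMZ} and for supermatrix models
\cite{Kimura}.

We start from the same determinant, but the central step of our proof is linear.
Its model is the polynomial $\prod_i(u-x_i)$. The derivative of this polynomial
with respect to $x_1$ has lower degree and still vanishes at the other $x_i$, so
it is a multiple of the polynomial without the root $x_1$. Exactly the same can
be said when the powers of $u$ are replaced by Bessel functions. The resulting
relation, evaluated at $u=x_1$, \emph{is} the Toda lattice equation. Degenerate
masses need no further calculation: the partition function is symmetric, so the
derivative with respect to an $n$-fold mass is a sum of $n$ equal terms. Using
the linear relation twice, we also obtain the conjectured two-flavor equations.
We are not aware of an earlier proof of these for general numbers of fermions
and bosons.

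Apart from \cite{SV}, the closest earlier work concerns the consistency
conditions of Akemann and Damgaard for fermionic partition functions. Their
Consistency Condition II was proved in \cite{AD} by Laplace expansions and three
determinant lemmas, and was interpreted in terms of integrable hierarchies in
\cite{BMM}. It is a form of Jacobi's identity for Wronskians, and for fermions
our linear relation is a mass derivative of it. Andersson, Damgaard and
Splittorff derive Toda lattice equations from a consistency condition in
section 5 of \cite{ADS}. We have not compared the details of that derivation
with ours, and we claim no novelty for the idea of merging masses in a relation
between partition functions. The device of identifying two linear expressions
by their zeros and their leading coefficient is borrowed from the theory of
Darboux transformations \cite{Crum} and from Sato theory \cite{OSTT}, and our
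relation has the form of the auxiliary linear problem of the Toda lattice
\cite{UT}. None of these results is assumed below.

The plan of the paper is the following. Section \ref{sec:def} defines the
partition functions, and section \ref{sec:toda} states the graded Toda lattice
equations. They are quenched in section \ref{sec:quench}, and the outcome is
compared with the replica limit in section \ref{sec:replica}. Section
\ref{sec:conc} contains concluding remarks. The proof of the main theorem of
\cite{SV} is Appendix \ref{app:one}. Appendices \ref{app:two} and
\ref{app:cancel} are needed only for the conjectured equations and for
quenching.

\section{Definition of the Graded Partition Functions}
\label{sec:def}

In this section we fix a notation which treats fermions and bosons alike. A
flavor $a$ has a rescaled mass $z_a$, with ${\rm Re}\,z_a>0$, and a kind
$\sigma_a$, equal to $+1$ for a fermion and $-1$ for a boson. At topological
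charge $\nu$ we put
\begin{equation}
\phi_j(a)=
\begin{cases}
z_a^{\,j}\,I_{\nu+j}(z_a), & \sigma_a=+1,\\
(-z_a)^{j}K_{\nu+j}(z_a), & \sigma_a=-1 .
\end{cases}
\end{equation}
Ref.~\cite{SV} takes $\nu=0$, but a general $\nu$ costs nothing here. With
$\del_a=\del/\del z_a$ and $\delta_a=z_a\del_a$, the differentiation formulas
for Bessel functions \cite{DLMF} read, for both kinds,
\begin{equation}
\delta_a\phi_j(a)=\phi_{j+1}(a)+(\nu+2j)\,\phi_j(a).
\label{rec}
\end{equation}

The partition function of a list $T=(a_1,\dots,a_N)$ of $N_f$ fermions and $N_b$
bosons is the average of $\prod_{a\in T}\det^{\sigma_a}(D+z_a)$, where $D$ is the
rescaled Dirac operator. In the $\epsilon$-regime it is given by
\cite{SV1,FS,FA}
\begin{equation}
Z(T)=\frac{W(T)}{\prod_{i<j}d(a_i,a_j)},\qquad
W(T)=\det[\phi_{j-1}(a_i)]_{i,j=1,\dots,N},\qquad
d(a,b)=
\begin{cases}
\sigma_b\,(z_b^2-z_a^2), & \sigma_a=\sigma_b,\\
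\sigma_b, & \sigma_a\ne\sigma_b,
\end{cases}
\label{Z}
\end{equation}
with $Z=W=1$ for the empty list. As in \cite{SV}, this formula is the starting
point.\footnote{Eq.~(\ref{Z}) is Eq.~(13) of \cite{SV} multiplied by
$(-1)^{N_fN_b+N_b(N_b-1)/2}$. This sign drops out of their main theorem,
Eq.~(14), and of their conjecture (19). It is needed in their conjecture (20),
and for the cancellation (\ref{cancel}), which they use when quenching. Equation
numbers refer to the arXiv version.}

Since $W$ and $d$ are antisymmetric, $Z(T)$ does not depend on the order of the
list. The numerator vanishes when two flavors of the same kind have equal
masses, so $Z(T)$ is holomorphic for all ${\rm Re}\,z_a>0$. This defines it at
degenerate masses. It is not identically zero: at large masses
$\phi_j(a)/\phi_0(a)\sim(\sigma_az_a)^j$, so that $W(T)/\prod_a\phi_0(a)$ is
asymptotic to a Vandermonde determinant.

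The derivatives $\del_a$ and $\delta_a$ always act on a single entry of a list,
and masses are set equal afterwards. In contrast, $\delta_x=x\del_x$ varies the
common mass $x$ of a group of degenerate flavors. The operator
\begin{equation}
E=\sum_a\delta_a ,
\end{equation}
called $\delta_{N_f+N_b}$ in \cite{SV}, rescales all masses together. By the
chain rule it may be applied before or after masses are set equal. In the second
case each group of degenerate flavors contributes one term.

For the two-flavor equations and for quenching we need one more property. Let
$\bar a$ be the flavor with the same mass as $a$ and the opposite kind. Then
\begin{equation}
Z(T,a,\bar a)=Z(T).
\label{cancel}
\end{equation}
This is evident for the average of determinants, and Appendix \ref{app:cancel}
confirms it in the normalization (\ref{Z}). If $b$ belongs to $T$ and $b'$ is a
further copy of $b$, it follows that
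\begin{equation}
\del_bZ(T)=\del_{b'}Z(T,b',\bar b)=-\del_{\bar b}Z(T,b',\bar b).
\label{swap}
\end{equation}
The first equality uses (\ref{cancel}) and the symmetry between $b$ and $b'$.
The second holds because $Z(T,b',\bar b)$ is independent of the common mass of
$b'$ and $\bar b$.

\section{The Graded Toda Lattice Equations}
\label{sec:toda}

We now state the results. The list $T$ contains any number of fermions and
bosons, with any degeneracies, and $T\pm a$ is the list with one copy of $a$
more or less. Each equation holds wherever $Z(T)\neq0$. After multiplication by
$Z(T)^2$ it holds for all masses with positive real part.

\subsection{Shifting One Flavor Number}

\emph{If $T$ contains $n\ge1$ copies of a flavor $a$ with mass $x$, then}
\begin{equation}
E\,\delta_x\log Z(T)=2\sigma_a\,n\,x^2\,\frac{Z(T+a)\,Z(T-a)}{Z(T)^2}.
\label{toda1}
\end{equation}
The proof is in Appendix \ref{app:one}. For a fermion of mass $x_i$ and $\nu=0$
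this is the main theorem of \cite{SV}, which in the notation of that paper is
\begin{equation}
\delta_{N_f+N_b}\delta_{x_i}\log Z_{N_f,-N_b}(\{x_f\}|\{y_b\})
=2nx_i^2\,
\frac{Z_{N_f+1,-N_b}(x_i,\{x_f\}|\{y_b\})\,
      Z_{N_f-1,-N_b}(\{x_f\}_{f\ne i}|\{y_b\})}
     {[Z_{N_f,-N_b}(\{x_f\}|\{y_b\})]^2}.
\end{equation}

\subsection{Shifting Two Flavor Numbers}

\emph{If $T$ contains $n\ge1$ copies of a flavor $a$ with mass $x$ and, in
addition, $m\ge1$ copies of a flavor $b$ with mass $y$, then}
\begin{align}
\delta_x\delta_y\log Z(T)&=-4nm\,x^2y^2\,
\frac{Z(T+a-b)\,Z(T-a+b)}{Z(T)^2}
&&\text{for }\sigma_a\ne\sigma_b,
\label{toda2mixed}\\
\delta_x\delta_y\log Z(T)&=\phantom{-}4nm\,x^2y^2\,
\frac{Z(T+a+b)\,Z(T-a-b)}{Z(T)^2}
&&\text{for }\sigma_a=\sigma_b.
\label{toda2same}
\end{align}
These are the conjectures (20) and (19) of \cite{SV}, together with the version
of (19) for two bosons. The case in which $T$ consists of two groups of
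degenerate fermions was established in \cite{SV2}. The general case is proved in
Appendix \ref{app:two}.

\section{Quenching with Pairs of Opposite Flavors}
\label{sec:quench}

In this section we follow \cite{SV} and apply the equations to lists which
contain canceling pairs. The sea flavors form an arbitrary list $T$ with
$Z(T)\ne0$, and $a$ and $b$ are additional fermions with masses $x$ and $y$.

\subsection{The Resolvent}

The supersymmetric method defines the resolvent by
$G_T(x)=\del_a\log Z(T,a,\bar a)$. We apply (\ref{toda1}) to the single entry $a$
of $(T,a,\bar a)$ and remove pairs with (\ref{cancel}). This gives
\begin{equation}
E\,[xG_T(x)]=2x^2\,\frac{Z(T,a)\,Z(T,\bar a)}{Z(T)^2},
\label{G}
\end{equation}
where $E$ acts on $x$ and on the sea masses. Without sea flavors we recover
$\delta_x[xG(x)]=2x^2I_\nu(x)K_\nu(x)$.

\subsection{The Disconnected Susceptibility}

The susceptibility is
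$\chi_T(x,y)=-\del_a\del_{\bar b}\log Z(T,a,\bar a,b,\bar b)$. We apply
(\ref{toda2mixed}) to the entries $a$ and $\bar b$ and again remove pairs, with
the result
\begin{equation}
\chi_T(x,y)=4xy\,\frac{Z(T,a,b)\,Z(T,\bar a,\bar b)}{Z(T)^2}.
\label{chi}
\end{equation}
For empty $T$ this is the product of a fermionic and a bosonic partition
function found in \cite{SV2,SV}.

\section{Comparison with the Replica Limit}
\label{sec:replica}

The equivalence established in \cite{SV} can now be read off. Let $Z_n$ be the
partition function of a fixed sea together with $n$ fermions of mass $x$, where
a negative $n$ stands for $|n|$ bosons. Let $G_n(x)$ be the resolvent of this
theory at the same mass $x$. Summing (\ref{swap}) over the $|n|$ copies, and
using (\ref{cancel}) in (\ref{G}), we find for every integer $n$ that
\begin{equation}
\del_x\log Z_n=n\,G_n(x),\qquad
E\,[xG_n(x)]=2x^2\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2}.
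\label{alln}
\end{equation}
For $n\ne0$ the second equation is the Toda lattice equation divided by $n$. For
$n=0$ it is the equation which the replica limit of \cite{SV1} prescribes, and
$G_0$ is the supersymmetric resolvent. Thus the fermionic and bosonic
hierarchies are joined at $n=0$ by the supersymmetric result.

The two-point function behaves in the same way. With $n$ flavors of mass $x$ and
$m$ of mass $y$, counted with sign, (\ref{chi}) becomes
\begin{equation}
\chi_{n,m}(x,y)=4xy\,\frac{Z_{n+1,m+1}Z_{n-1,m-1}}{Z_{n,m}^2}.
\end{equation}
By (\ref{toda2mixed}) and (\ref{toda2same}) this equals
$(nm)^{-1}\del_x\del_y\log Z_{n,m}$ when $nm\ne0$. At $n=m=0$ it is the replica
result of \cite{SV2}. As in \cite{SV}, all flavor numbers are integers, and we
make no statement about other values.

\section{Conclusion}
\label{sec:conc}

The graded Toda lattice equation comes from a linear fact. The ratio
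$W(T,b)/W(T)$ is a combination of Bessel functions which is fixed by its zeros,
and its derivative with respect to one zero is proportional to the combination
without that zero. Evaluating this relation at the zero gives the one-flavor
equation. Using it twice gives the equation for a fermion and a boson, and a
canceling pair converts that into the equation for two flavors of the same kind.
The factors $n$ and $nm$ only count equal terms in the chain rule.

The argument also shows which properties of the Bessel functions matter. Apart
from analyticity and $W\not\equiv0$, Eqs.~(\ref{toda1}) and (\ref{toda2mixed})
use only the differentiation formula (\ref{rec}). The three-term recursion
enters (\ref{toda2same}) and the quenched equations, through the cancellation of
pairs. We have not considered the ensembles with Dyson index $1$ or $4$, to
which (\ref{Z}) does not apply.

\appendix

\section{Proof of the equation that shifts one flavor number}
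\label{app:one}

In this appendix we prove (\ref{toda1}) from (\ref{rec}) and (\ref{Z}). Let
$T=(S,a)$ be a list of $N$ flavors. To begin with the masses are generic, so
that they are distinct and $W(S)W(T)\ne0$.

\medskip\noindent
{\bf The interpolation problem.} Add a flavor $b$ of either kind and expand
$W(T,b)$ along its last row:
\begin{equation}
R_T(b)\equiv\frac{W(T,b)}{W(T)}=\phi_N(b)-\gamma\,\phi_{N-1}(b)+\cdots .
\label{R}
\end{equation}
The dots are a combination of $\phi_0(b),\dots,\phi_{N-2}(b)$, and no coefficient
depends on $b$. If $b$ is one of the flavors of $T$, two rows coincide and
$R_T(b)=0$.

The coefficient $\gamma$ is $W'/W(T)$, where $W'$ is $W(T)$ with $\phi_N$ in
place of $\phi_{N-1}$ in the last column. Let $E$ act on $W(T)$ column by column
and use (\ref{rec}). Raising the index of any column but the last repeats a
column, so $EW(T)=W'+N(N-1+\nu)W(T)$. Since the denominator in (\ref{Z}) is
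homogeneous in the masses,
\begin{equation}
\gamma=E\log Z(T)+\text{constant}.
\label{gamma}
\end{equation}

\medskip\noindent
{\bf Moving one node.} By (\ref{R}), the function
$\del_aR_T+(\del_a\gamma)R_S$ is a combination of $\phi_0,\dots,\phi_{N-2}$
only. It vanishes at the $N-1$ flavors of $S$, because $R_T$ and $R_S$ vanish
there for every $z_a$. Since $W(S)\ne0$, all its coefficients are zero:
\begin{equation}
\del_aR_T(b)=-(\del_a\gamma)\,R_S(b).
\end{equation}
By (\ref{Z}) we have $R_T(b)=[Z(T,b)/Z(T)]\prod_{s\in T}d(s,b)$, and likewise for
$R_S$. The factors $d(s,b)$ with $s\in S$ are common to both sides and
independent of $z_a$, so
\begin{equation}
\del_a\!\left[d(a,b)\,\frac{Z(T,b)}{Z(T)}\right]
=-\big[\del_aE\log Z(T)\big]\,\frac{Z(S,b)}{Z(S)} .
\label{linear}
\end{equation}
Now take $b$ of the same kind as $a$ and put $z_b=z_a$. Then $d(a,b)=0$,
$\del_ad(a,b)=-2\sigma_az_a$ and $Z(S,b)=Z(T)$, and (\ref{linear}) becomes
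\begin{equation}
\del_aE\log Z(T)=2\sigma_az_a\,\frac{Z(T+a)\,Z(T-a)}{Z(T)^2}.
\label{single}
\end{equation}

\medskip\noindent
{\bf Degenerate masses.} Multiplied by $Z(T)^2$, both sides of (\ref{single})
are holomorphic, so the equation extends from generic masses to all masses. If
$n$ copies of $a$ share the mass $x$, then $\delta_x$ is the sum of their $n$
operators $\delta_a$, each of which commutes with $E$. By the symmetry of $Z$,
(\ref{single}) applies to every copy with the same right hand side. Multiplying
by $x$ and adding the $n$ equations gives (\ref{toda1}). \hfill$\square$

\section{Proof of the equations that shift two flavor numbers}
\label{app:two}

In this appendix we prove (\ref{toda2mixed}) and (\ref{toda2same}). We write
$T=(S,a,b)$ and abbreviate $Z_a=Z(S,a)$, $Z_{ab}=Z(S,a,b)$, $Z_{aa}=Z(S,a,a)$,
and so on.

\medskip\noindent
{\bf Opposite kinds.} Take generic masses, and insert (\ref{single}) into
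(\ref{linear}), both for the list $(S,a)$. Since now $d(a,b)=-\sigma_a$, we
obtain the first of the relations
\begin{equation}
\del_a\frac{Z_{ab}}{Z_a}=2z_a\,\frac{Z_{aa}Z_b}{Z_a^2},\qquad
\del_b\frac{Z_{ab}}{Z_b}=2z_b\,\frac{Z_{bb}Z_a}{Z_b^2},
\label{pair}
\end{equation}
and the second follows by exchanging $a$ and $b$. The first can be written as
\begin{equation}
\del_a\log\frac{Z_{ab}}{Z_a}
=2z_a\,\frac{Z_{aa}}{Z_a}\left(\frac{Z_{ab}}{Z_b}\right)^{-1}.
\end{equation}
We differentiate with respect to $z_b$, on which $Z_a$ and $Z_{aa}$ do not
depend, and use the second relation in (\ref{pair}):
\begin{equation}
\del_a\del_b\log Z_{ab}=-4z_az_b\,\frac{Z_{aa}Z_{bb}}{Z_{ab}^2}.
\label{mixed}
\end{equation}
After multiplication by $Z_{ab}^2$ this is an identity between holomorphic
functions, and so it holds for all masses.

\medskip\noindent
{\bf Equal kinds.} By (\ref{cancel}) and (\ref{swap}),
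$\del_b\log Z_{ab}=-\del_{\bar b}\log Z(S,b,b,a,\bar b)$ as functions of $z_a$.
The flavors $a$ and $\bar b$ are of opposite kinds. We may therefore use
(\ref{mixed}) with $(S,b,b)$ in place of $S$, and then remove pairs:
\begin{equation}
\del_a\del_b\log Z_{ab}
=4z_az_b\,\frac{Z(S,b,b,a,a)\,Z(S,b,b,\bar b,\bar b)}{Z(S,b,b,a,\bar b)^2}
=4z_az_b\,\frac{Z_{aabb}\,Z(S)}{Z_{ab}^2}.
\label{same}
\end{equation}

\medskip\noindent
{\bf Degenerate masses.} With $n$ copies of $a$ and $m$ copies of $b$, the
operator $\delta_x\delta_y$ is a sum of $nm$ terms $\delta_a\delta_b$, which
contribute equally by the symmetry of $Z$. Hence (\ref{mixed}) gives
(\ref{toda2mixed}), and (\ref{same}) gives (\ref{toda2same}). \hfill$\square$

\section{Cancellation of a fermion against a boson}
\label{app:cancel}

In this appendix we derive (\ref{cancel}) from (\ref{Z}). By symmetry we may
take $a$ to be the fermion. Let its mass be $x$, and order the list as
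$(\bar a,a,T)$. The three-term recursion of the Bessel functions \cite{DLMF}
gives, for a flavor $s$ of either kind,
\begin{equation}
(z_s^2-x^2)\,\phi_j(s)=\phi_{j+2}(s)+2(\nu+j+1)\,\phi_{j+1}(s)-x^2\phi_j(s).
\end{equation}
Replacing every column $\phi_{j+2}$ of $W(\bar a,a,T)$ by this combination is a
triangular operation with unit diagonal. Afterwards the first two rows vanish
outside the first two columns, where their determinant is
$x[K_\nu(x)I_{\nu+1}(x)+K_{\nu+1}(x)I_\nu(x)]=1$. Therefore
\begin{equation}
W(\bar a,a,T)=W(T)\prod_{s\in T}(z_s^2-x^2).
\end{equation}
The denominator in (\ref{Z}) acquires the same factor, because $d(\bar a,a)=1$
and $d(\bar a,s)\,d(a,s)=z_s^2-x^2$. \hfill$\square$

\end{document}
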